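\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}

\begin{document}

\title{A Short Proof of Corrected Error Probability Bounds for Balanced Binary Relay Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a balanced binary relay tree with $N$ identical, conditionally independent sensors and unit-threshold likelihood-ratio fusion. Let $L_0\in(0,1)$ and $P_N$ be the sums of the Type I and Type II error probabilities at a sensor and at the root. For trees of even height whose sensor errors lie in the invariant region of Zhang, Pezeshki, Moran, Howard, and Chong, we prove that
\[
L_0^{\sqrt N}\le P_N\le (2-L_0)^{\sqrt N-1}L_0^{\sqrt N}.
\]
The proof takes a few lines from three one-step identities, with no calculus and no subdivision of the region. The left inequality is exactly that of their main theorem. The right inequality appears in their 2011 preprint with the factor $\sqrt N$, and is false in that form. The best factor depending only on $N$ is $2^{\sqrt N-1}$, so our bound implies the optimal correction. The same method treats odd heights and initial errors outside the invariant region.
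\end{abstract}

\section{Introduction}

Consider $N$ sensors that help to decide between two hypotheses. In a \emph{centralized} system the decision maker sees every observation. In a \emph{decentralized} system \cite{Tenney} it sees only short messages, and the resulting loss depends on the network that carries them.

For conditionally independent observations, the error probability of the parallel network decays exponentially in $N$ \cite{Tsi}. Exponential decay persists in trees of bounded height \cite{tree}, whereas in a tandem network the decay is sub-exponential \cite{tandem}. For regular trees of growing height with binary messages, Kanoria and Montanari \cite{KM} showed that no choice of fusion rules gives exponential decay.

The balanced binary relay tree with likelihood-ratio fusion was studied by Gubner, Chong, and Scharf \cite{Gubner}, who proved that the error probabilities tend to $0$. Zhang, Pezeshki, Moran, Howard, and Chong \cite{Zhang} identified the decay exponent $\sqrt N$. Write $L_0$ and $P_N$ for the sum of the two error probabilities at a sensor and at the root, and $\log$ for the binary logarithm. Their main theorem \cite[Theorem 1]{Zhang} assumes that $\log N$ is even and that the sensor errors lie in a certain invariant region $R$, and states that\footnote{All statements and numbers quoted from \cite{Zhang} refer to the arXiv text of May 2011. We have not consulted the journal version.}
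\begin{equation}\label{printed}
\sqrt N\log L_0^{-1}-\log\sqrt N\le \log P_N^{-1}\le \sqrt N\log L_0^{-1}.
\end{equation}

The lower bound in \eqref{printed} is false, as we show in Section IV-C. It is derived by iterating the valid estimate $L_k^2\le L_{k+2}\le 2L_k^2$ for the error sum $L_k$ at level $k$, but the iteration omits to square the constants from earlier levels. Carried out correctly, it gives
\begin{equation}\label{corrected}
\sqrt N\log L_0^{-1}-(\sqrt N-1)\le \log P_N^{-1}\le \sqrt N\log L_0^{-1}.
\end{equation}
We do not claim this correction as new. The same authors iterate correctly in their later work on node and link failures, where \cite[Theorem 2]{Fail} yields the lower bound $\sqrt N(\log L_0^{-1}-1)$ in the absence of failures.

The work behind \eqref{corrected} lies in the invariance of $R$ and in the two-level estimate. In \cite{Zhang}, the boundary of $R$ is compared with two other curves, and $R$ is divided according to the fusion rule used at the next level. This leaves four quartic inequalities in two variables, three of which are treated by differentiation and evaluation on boundary curves. The analysis in \cite{Fail} extends this method, with a shorter argument for invariance.

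In this paper we prove a stronger form of \eqref{corrected} without expanding the two-level map. One fusion multiplies $1-L_k$ by $1+d_k$, where $d_k$ is the gap between the two error probabilities. Membership in $R$ amounts to an upper bound on the next gap, and this gives $L_{k+2}\ge L_k^2$. In the other direction we follow $Q_k=L_k(2-L_k)$: if one fusion fails to square $Q_k$, the next fusion makes up the deficit. The whole proof consists of Propositions \ref{step}, \ref{inv}, and \ref{two} and their iteration. The resulting lower bound holds outside $R$ as well, and it grows like $\sqrt N$ for every $L_0\in(0,1)$, whereas that of \eqref{corrected} does so only for $L_0<1/2$. We also obtain Theorems 2--4 of \cite{Zhang}, with their lower bounds corrected in the same way.

The regions $R$ and $B_m$ and the idea of taking two levels at a time come from \cite{Zhang}. The formula for $1-L_{k+1}$ also occurs there, in additive form, in the proof of Proposition 5. Our invariance argument is an algebraic version of the one in \cite[Proposition 2]{Fail}. Written in terms of $1-L_k$, our two-level estimates have the same shape as the bounds $z\sqrt{2-z^2}\le z'\le 2z-z^2$ for the Bhattacharyya parameter in polar coding \cite{polar}. None of these results is assumed below.

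Section II describes the model, and Section III gives the one-step identities and the invariant region. Section IV contains the bounds and the counterexample. Section V draws asymptotic consequences, and Section VI concludes.

\section{Problem Formulation}

The hypotheses $H_0$ and $H_1$ are equally likely. The $N$ leaves of a complete binary tree of height $\log N$ send conditionally independent bits, each with Type I error probability $\alpha_0$ and Type II error probability $\beta_0$. Every other node applies the unit-threshold likelihood-ratio test to the two bits it receives. As in \cite{Gubner,Zhang}, this is the OR rule or the AND rule, and the error probabilities at successive levels satisfy
\begin{equation}\label{rec}
(\alpha_{k+1},\beta_{k+1})=
\begin{cases}
(2\alpha_k-\alpha_k^2,\ \beta_k^2), & \alpha_k\le\beta_k,\\
(\alpha_k^2,\ 2\beta_k-\beta_k^2), & \alpha_k>\beta_k.
\end{cases}
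\end{equation}
Put $L_k=\alpha_k+\beta_k$ and $P_N=L_{\log N}$, so that the root errs with probability $P_N/2$. We assume throughout that $0<L_0<1$, and we seek bounds on $P_N$ in terms of $L_0$ and $N$.

Only the unordered pair of errors matters. With $a_k=\min(\alpha_k,\beta_k)$ and $b_k=\max(\alpha_k,\beta_k)$, both branches of \eqref{rec} read
\begin{equation}\label{sorted}
\{a_{k+1},b_{k+1}\}=\{2a_k-a_k^2,\ b_k^2\}.
\end{equation}

\section{Evolution of Error Probabilities}

Let
\[
\eta_k=1-L_k,\qquad Q_k=1-\eta_k^2=L_k(2-L_k),\qquad d_k=b_k-a_k.
\]
The signed difference of the two numbers in \eqref{sorted} is
\[
e_k:=b_k^2-(2a_k-a_k^2)=d_k^2-c_k,\qquad\text{where } c_k:=2a_k(1-b_k).
\]

\begin{Proposition}\label{step}
For every $k$,
\[
d_{k+1}=|e_k|,\qquad \eta_{k+1}=(1+d_k)\eta_k,\qquad Q_{k+1}=Q_k^2-2e_k\eta_k^2 .
\]
In particular, $L_k^2\le L_{k+1}\le L_k$.
\end{Proposition}

\begin{IEEEproof}
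The first identity follows from \eqref{sorted}. With $x=1-a_k$ and $y=b_k$ we have
\[
\eta_k=x-y,\qquad 1+d_k=x+y,\qquad \eta_{k+1}=x^2-y^2,\qquad 1+e_k=x^2+y^2 .
\]
This gives the second identity. It also gives $\eta_{k+1}^2=\eta_k^2(x+y)^2=\eta_k^2(2+2e_k-\eta_k^2)$, which is the third. The last claim follows from the second identity and $0\le d_k\le L_k$.
\end{IEEEproof}

The region $R$ of \cite{Zhang} consists of the pairs with sum less than $1$ whose smaller entry $a$ and larger entry $b$ satisfy $\sqrt{1-b}\ge 1-\sqrt a$. Squaring turns this into $a+b\le2\sqrt a$. Hence
\begin{equation}\label{R}
(\alpha_k,\beta_k)\in R\iff L_k^2\le 4a_k\iff d_k^2\le 2c_k ,
\end{equation}
where the last form is obtained by subtracting $4a_kb_k$ from both sides.

\begin{Proposition}\label{inv}
If $(\alpha_k,\beta_k)\in R$, then $d_{k+1}\le c_k$ and $(\alpha_{k+1},\beta_{k+1})\in R$.
\end{Proposition}

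\begin{IEEEproof}
By \eqref{R}, $d_{k+1}=|d_k^2-c_k|\le c_k$. Moreover, $L_k^2\le4a_k\le 4(2a_k-a_k^2)$ and $L_k^2\le 4b_k^2$. Thus $L_{k+1}^2\le L_k^2\le 4a_{k+1}$ by \eqref{sorted}.
\end{IEEEproof}

\section{Error Probability Bounds}

Call an interval of levels $[i,j]$ a \emph{block} if
\[
L_j\ge L_i^2\qquad\text{and}\qquad Q_j\le Q_i^2 .
\]
Suppose that $[0,\log N]$ consists of $r$ blocks placed end to end, and let $M=2^r$. Iteration gives $P_N\ge L_0^M$ and $P_N(2-P_N)\le L_0^M(2-L_0)^M$. Since $P_N\le L_0$, it follows that
\[
L_0^M\le P_N\le(2-L_0)^{M-1}L_0^M .
\]
With the notation $\Lambda(M):=M\log L_0^{-1}-(M-1)\log(2-L_0)$, this reads
\begin{equation}\label{iter}
\Lambda(M)\le\log P_N^{-1}\le M\log L_0^{-1}.
\end{equation}
The lower bound in \eqref{iter} uses only the conditions on $Q$. We find blocks first on the way to $R$ and then inside $R$. The main theorem needs only the second case.

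\subsection{Case I: The approach to the invariant region}

For $m\ge1$, the region $B_m$ of \cite{Zhang} consists of the pairs with $0\le\alpha\le\beta$, $\alpha+\beta<1$, and
\[
(1-\alpha)^{2^{m-1}}+\beta^{2^{m-1}}\ge1\ge(1-\alpha)^{2^m}+\beta^{2^m}.
\]

\begin{Proposition}\label{one}
If $e_k\ge0$, then $[k,k+1]$ is a block. If $(\alpha_0,\beta_0)\in B_m$, then $e_k\ge0$ for $0\le k\le m-2$, and $(\alpha_{m-1},\beta_{m-1})\in R$.
\end{Proposition}

\begin{IEEEproof}
The first claim is immediate from Proposition \ref{step}. For the second, the sequence $h_k=(1-\alpha_0)^{2^k}+\beta_0^{2^k}-1$ is non-increasing, and $h_{m-1}\ge0\ge h_m$. The first branch of \eqref{rec} squares both $1-\alpha_k$ and $\beta_k$. By induction, $\beta_k-\alpha_k=h_k\ge0$ and $e_k=h_{k+1}$ for $k\le m-1$. Hence $e_k\ge0$ for $k\le m-2$. Also $e_{m-1}\le0$, that is, $d_{m-1}^2\le c_{m-1}$, and \eqref{R} applies.
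\end{IEEEproof}

\subsection{Case II: Inside the invariant region}

\subsubsection{Trees of even height}

The next proposition is the central estimate.

\begin{Proposition}\label{two}
For every $k$ we have $Q_{k+2}\le Q_k^2$. If $(\alpha_k,\beta_k)\in R$, then also $L_{k+2}\ge L_k^2$, so that $[k,k+2]$ is a block.
\end{Proposition}

\begin{IEEEproof}
By Proposition \ref{step},
\[
Q_{k+1}-Q_{k+2}=(2d_{k+1}+d_{k+1}^2)\,\eta_{k+1}^2\ge 2|e_k|\,\eta_k^2\ge Q_{k+1}-Q_k^2 ,
\]
which is the first claim. In $R$, Proposition \ref{inv} gives $d_{k+1}\le 2a_k(1-b_k)\le2a_k(1-d_k)$. Since
\begin{equation}\label{key}
(1+d_k)\bigl(1+2a_k(1-d_k)\bigr)\le 1+d_k+2a_k=1+L_k ,
\end{equation}
we obtain $1-L_{k+2}=(1-L_k)(1+d_k)(1+d_{k+1})\le 1-L_k^2$.
\end{IEEEproof}

\begin{Theorem}\label{even}
If $(\alpha_0,\beta_0)\in R$ and $\log N$ is even, then
\[
\sqrt N\log L_0^{-1}-(\sqrt N-1)\log(2-L_0)\le\log P_N^{-1}\le\sqrt N\log L_0^{-1}.
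\]
The lower bound also holds when $(\alpha_0,\beta_0)\notin R$.
\end{Theorem}

\begin{IEEEproof}
By Propositions \ref{inv} and \ref{two}, the intervals $[0,2],[2,4],\ldots$ are blocks, so \eqref{iter} holds with $M=\sqrt N$. The conditions on $Q$ hold for every initial pair.
\end{IEEEproof}

Since $\log(2-L_0)<1$, Theorem \ref{even} implies \eqref{corrected}. This completes the proof of the main result.

\subsubsection{Trees of odd height}

A single leftover level is covered by Proposition \ref{step}, which gives
\begin{equation}\label{last}
P_{N/2}^2\le P_N\le P_{N/2}.
\end{equation}

\begin{Theorem}\label{odd}
If $(\alpha_0,\beta_0)\in R$ and $\log N$ is odd, then
\[
\Lambda\bigl(\sqrt{N/2}\bigr)\le\log P_N^{-1}\le\sqrt{2N}\log L_0^{-1}.
\]
The lower bound also holds when $(\alpha_0,\beta_0)\notin R$.
\end{Theorem}

\begin{IEEEproof}
Apply Theorem \ref{even} to $P_{N/2}$ and use \eqref{last}.
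\end{IEEEproof}

Theorem 3 of \cite{Zhang} refines these bounds when the trajectory visits $B_2$. At such a visit $e_k\ge0$, and the leftover level can be absorbed into a block of length one or three.

\begin{Proposition}\label{three}
If $(\alpha_k,\beta_k)\in R$ and $e_{k+1}\ge0$, then $[k,k+3]$ is a block.
\end{Proposition}

\begin{IEEEproof}
We have $Q_{k+3}\le Q_{k+2}\le Q_k^2$. For the condition on $L$, write $a,b,c,d$ for $a_k,b_k,c_k,d_k$. Both numbers in \eqref{sorted} lie between $a^2$ and $1-(1-b)^2$, so $c_{k+1}\ge2a^2(1-b)^2=c^2/2$. Since $d_{k+1}\le c$ and $e_{k+1}\ge0$,
\[
d_{k+2}=d_{k+1}^2-c_{k+1}\le c^2/2=2a^2(1-b)^2 .
\]
Also $1+c\le(1+b)^2$, so $(1+c)d_{k+2}\le2a^2$. Therefore
\[
(1+d_{k+1})(1+d_{k+2})\le1+c+2a^2=1+2a(1-d).
\]
By \eqref{key}, $\eta_{k+3}\le(1+L_k)\eta_k$, that is, $L_{k+3}\ge L_k^2$.
\end{IEEEproof}

\begin{Theorem}\label{visit}
Let $(\alpha_0,\beta_0)\in R$ and let $\log N$ be odd. Suppose that $e_k\ge0$ for some $k<\log N$, as is the case if $(\alpha_k,\beta_k)\in B_2$. Then \eqref{iter} holds with $M=\sqrt{2N}$ if $k$ is even, and with $M=\sqrt{N/2}$ if $k$ is odd.
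\end{Theorem}

\begin{IEEEproof}
The trajectory stays in $R$. If $k$ is even, take the block $[k,k+1]$ from Proposition \ref{one}. If $k$ is odd, then $1\le k\le\log N-2$, and we take the block $[k-1,k+2]$ from Proposition \ref{three}. The intervals before and after the chosen block have even length, and Proposition \ref{two} divides them into blocks. The total number of blocks is $(\log N+1)/2$ in the first case and $(\log N-1)/2$ in the second.
\end{IEEEproof}

For odd $k$, this upper bound is smaller by $1$ than the one stated in \cite[Theorem 3]{Zhang}. We now join Cases I and II.

\begin{Theorem}\label{general}
Let $(\alpha_0,\beta_0)\in B_m$ with $m\ge1$. If $\log N\le m-1$, then \eqref{iter} holds with $M=N$. If $\log N\ge m$ and $\log N-m$ is odd, then \eqref{iter} holds with $M=\sqrt{2^{m-1}N}$. If $\log N\ge m$ and $\log N-m$ is even, then
\[
\Lambda\bigl(\sqrt{2^{m-2}N}\bigr)\le\log P_N^{-1}\le\sqrt{2^mN}\log L_0^{-1}.
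\]
\end{Theorem}

\begin{IEEEproof}
Proposition \ref{one} gives blocks of length one up to level $m-1$. From there on, Propositions \ref{inv} and \ref{two} give blocks of length two. In the first case there are $\log N$ blocks, and in the second there are $(\log N+m-1)/2$. In the third case, $[0,\log N-1]$ consists of $(\log N+m-2)/2$ blocks, and \eqref{last} covers the final level.
\end{IEEEproof}

\subsection{An invariant curve and the optimal constant}

The recursion is explicit on the parabola $\alpha=\beta^2$, which bounds the smaller invariant region of \cite[Proposition 7]{Zhang}. There it reduces to the amplification polynomial $1-(1-t^2)^2$ familiar from Valiant's formulas for majority \cite{Valiant}.

\begin{Proposition}\label{curve}
Let $(\alpha_0,\beta_0)=(t^2,t)$, where $t>0$ and $t+t^2<1$. Put $t_0=t$ and $t_{j+1}=2t_j^2-t_j^4$. Then $(\alpha_0,\beta_0)\in R$, and
\[
(\alpha_{2j},\beta_{2j})=(t_j^2,t_j),\qquad(\alpha_{2j+1},\beta_{2j+1})=(t_{j+1},t_j^2).
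\]
For fixed $N$ with $\log N$ even, $P_N/L_0^{\sqrt N}\to2^{\sqrt N-1}$ as $t\to0$.
\end{Proposition}

\begin{IEEEproof}
Since $L_0\le2t$, the pair is in $R$ by \eqref{R}. The formulas follow from \eqref{rec} by induction, because $0<t_j<1$ gives $t_j^2<t_j$ and $t_j^2<t_{j+1}<1$. As $t\to0$, we have $2t_{j+1}\sim(2t_j)^2$, and hence $2t_j\sim(2t)^{2^j}$. Finally, $L_0\sim t$ and $P_{4^j}\sim t_j$.
\end{IEEEproof}

Thus the term $\sqrt N-1$ in \eqref{corrected} cannot be decreased for any even height. The lower bound in \eqref{printed} says that $P_N\le\sqrt N\,L_0^{\sqrt N}$, so it fails for every even height $\log N\ge4$ once $t$ is small. For example, $(\alpha_0,\beta_0)=(0.01,0.1)$ gives $t_1=0.0199$ and
\[
P_{16}>t_2>7.9\times10^{-4},\qquad\text{whereas}\qquad 4L_0^4<5.9\times10^{-4}.
\]

\section{Asymptotic Rates}

Since $\Lambda(M)\ge M\log Q_0^{-1}$, Theorems \ref{even} and \ref{odd} give
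\begin{equation}\label{all}
P_N\le(1-\eta_0^2)^{\sqrt{N/2}}
\end{equation}
for every height and every initial pair with $0<L_0<1$.

\subsection{Sensors of fixed quality}

\begin{Corollary}
If $\alpha_0,\beta_0>0$ are fixed and $L_0<1$, then $\log P_N^{-1}=\Theta(\sqrt N)$.
\end{Corollary}

\begin{IEEEproof}
The lower bound is \eqref{all}. For the upper bound we may assume $\alpha_0\le\beta_0$. The sequence $(1-\alpha_0)^{2^k}+\beta_0^{2^k}$ starts at or above $1$ and tends to $0$. Hence the initial pair lies in some $B_m$, and Theorem \ref{general} applies.
\end{IEEEproof}

The finer assertion $\log P_N^{-1}\sim\sqrt N\log L_0^{-1}$ of \cite[Proposition 9]{Zhang} depends on \eqref{printed} and fails with it. In the numerical example above, $t_{j+1}\ge1.99\,t_j^2$. This gives $P_N\ge0.199^{\sqrt N}/1.99$ at even heights, although $L_0=0.11$.

\subsection{Crummy sensors}

Now let the initial pair depend on $N$, with $\eta_0=1-L_0\to0$.

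\begin{Corollary}
If $\eta_0N^{1/4}\to\infty$, then $P_N\to0$. If the initial pairs lie in $R$ and $P_N\to0$, then $\eta_0\sqrt N\to\infty$.
\end{Corollary}

\begin{IEEEproof}
The first claim follows from \eqref{all}. The second follows from $P_N\ge(1-\eta_0)^{\sqrt{2N}}$, which holds in $R$ by Theorems \ref{even} and \ref{odd}.
\end{IEEEproof}

The condition $\eta_0\sqrt N\to\infty$ is not sufficient, contrary to \cite[Proposition 10]{Zhang}. On the trajectories of Proposition \ref{curve}, each $d_k$ has the form $s(1-s)$ and is at most $1/4$. Hence $1-P_N\le(5/4)^{\log N}\eta_0\le N^{1/3}\eta_0$. Choosing $t$ so that $\eta_0=N^{-2/5}$ gives $P_N\to1$.

\section{Conclusion}

The error probability bounds for balanced binary relay trees rest on two inequalities: $Q_{k+2}\le Q_k^2$ whenever $L_k<1$, and $L_{k+2}\ge L_k^2$ in the invariant region. Both follow by tracking the gap between the two error probabilities. This method gives all the upper bounds on $\log P_N^{-1}$ in Theorems 1--4 of \cite{Zhang}, and it corrects the lower bounds. It does not determine the exact condition under which crummy sensors give $P_N\to0$. It would also be of interest to find similar identities for trees with node and link failures.

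\end{document}
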